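\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\spec}{\mathrm{spec}}
\newcommand{\nn}[1]{[\![#1]\!]}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Deep Global Convolution Networks\\ Inherit the Inductive Bias of Their Filters}
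\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-dimensional global convolution layers are commonly compared through the tensor rank of a single filter. S4ND and the product variant of Hyena N-D have rank-one filters, while joint parametrizations reach high rank. However, this comparison says nothing about a deep network, in which gates and nonlinearities stand between the filters. We close this gap with a linearization theorem that holds for arbitrary filters. Consider a network of depth $D$, width $C$ and total gain $\Lambda$, with arbitrary Lipschitz pointwise maps and Gaussian input. Up to root-mean-square error $\eps$, each output is insensitive to every linear feature orthogonal to $(CD\Lambda/\eps)^{O(D)}$ cascades of the network's own filters. The bound does not depend on the resolution, and it extends to zero padding.

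It follows that approximate tensor rank characterizes, up to polynomial factors, the convolutions that constant-depth networks of rank-one filters can express. One explicit channel of Hyena N-D on a grid of side $r$ forces such networks to have $CD\Lambda\ge r^{\Omega(1/D)}$, and the order of this exponent is optimal. We also obtain a separation for image classification. Finally, we show that the separation disappears if the network is given either absolute positional embeddings or polynomially large gain.
\end{abstract}

\section{Introduction}

Global convolutions are a leading sub-quadratic alternative to attention for images, volumes and physical fields. The main decision in designing such a layer is how to parametrize an $N$-dimensional filter. A \emph{product} layer learns one filter per axis and takes their outer product, as in S4ND \citep{nguyen2022} and Hyena N-D$_{\text{product}}$ \citep{zimerman2023}. A \emph{joint} layer generates the filter from all coordinates at once, as in 2-D SSM \citep{baron2023}, Hyena N-D \citep{zimerman2023} and HyenaND \citep{wessels2026}.

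The theoretical case for joint layers is the same in all three works: a product filter has tensor rank one, and a joint filter need not. This is a statement about one channel of one linear map. A model stacks many such maps, and separates them by gates, normalizations and feed-forward networks. Whether a joint filter can do anything that a small network of product filters cannot has remained unanswered.

There is good reason to doubt that it can. The Jacobian of a product network alternates rank-one convolutions with pointwise multiplications, and two such convolutions with three suitable multiplications already give \emph{every} convolution. Rank is therefore not preserved from layer to layer. There is also no obvious bottleneck to exploit, since each layer is global and carries a complete image.

This work proves that the gap nevertheless survives. Our main contribution is a linearization theorem for deep convolutional networks with arbitrary filters (Theorem~\ref{thm:main}). It states that the only linear features to which an output of a stable network responds are those that correlate with cascades of the network's filters. The pointwise maps can process these features in any Lipschitz manner, but they cannot manufacture others. Thus, a structural property of filters that is preserved under convolution becomes an inductive bias of the entire network.

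Applied to rank-one filters, the theorem has three consequences. (i) A signed version of the identity tensor of \citet{zimerman2023}, which takes one joint channel, is out of reach for product networks of constant depth and sub-polynomial width and gain. With polylogarithmic width and gain, the required depth is $\Theta(\log r/\log\log r)$. (ii) Smooth product networks fail to respond to this pattern even when it is planted far above the noise level. (iii) At constant depth, a nonlinear product network can approximate a convolution only if a single linear product layer of polynomially related size can. To our knowledge, these are the first lower bounds that separate product and joint filters in deep nonlinear networks. They rely on no complexity conjecture. They do assume moderate gain and the absence of absolute positional embeddings, and we prove that neither assumption can be removed.

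\section{Background and Notations}

\noindent{\bf Implicit N-D global convolution\quad}
The Hyena layer \citep{poli2023} interleaves element-wise gating with long convolutions, whose filters are produced by a feed-forward network (FFN) from positional encodings. \citet{zimerman2023} extend it to $N$ axes in both the product and the joint manner. They observe that the former has rank one, and show that in the latter an FFN of width $2Nr$ with sign activations expresses the identity tensor, which has rank $r$. \citet{baron2023} give an analogous comparison between 2-D SSM and S4ND, and report that their models perform well without positional encoding. Per-axis filters are also used in factorized Fourier neural operators \citep{tran2023}.

\medskip
\noindent{\bf Expressiveness of nonlinear networks\quad}
Convolutional networks of unrestricted size are universal for equivariant maps \citep{yarotsky2022}, so any separation must be quantitative. The tensor analysis of \citet{cohen2016a} and \citet{cohen2016b} yields depth separations for networks with pooling. The modes of their tensors are input patches rather than spatial axes, and their bounds do not address the rank of filters. The result closest in spirit to ours is that of \citet{wang2024}, who prove that nonlinear recurrent networks, under a stability assumption, retain the exponentially decaying memory of linear ones. Their argument uses the dynamics of a recurrence near an equilibrium, which has no counterpart for general global filters.

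\medskip
\noindent{\bf Gaussian inputs\quad}
For a single pointwise nonlinearity applied to a Gaussian process, \citet{bussgang1952} showed that the linear response is merely rescaled. Our main theorem can be read as a deep version of this fact, in which the hidden signals are no longer Gaussian. The device of applying a Poincar\'e inequality to a gradient comes from the second-order inequalities of \citet{chatterjee2009}. We use the Maurey--Pisier inequality \citep[Theorem~2.2]{pisier1986}: if $u,u'$ are independent standard Gaussian vectors, $F$ is a vector-valued Lipschitz map and $\Phi$ is convex, then $\E\,\Phi(F(u)-\E F)\le\E\,\Phi(\frac{\pi}{2}\nabla F(u)u')$. Since $\E|Bu'|^4\le3\|B\|_F^4$ for any matrix $B$, this gives
\begin{equation}\label{eq:pisier}
\E|F-\E F|^4\le 3^4\,\E\|\nabla F\|_F^4 .
\end{equation}

\noindent{\bf Notation\quad}
Images live on $\Omega=\{0,\dots,r-1\}^N$, which has $L=r^N$ sites. We treat two boundary conventions. In the \emph{circular} case, convolution is over $\G=\Z_r^N=\Omega$. In the \emph{zero-padded} case, signals are extended by zero to $\G=\Z_{2r}^N$, convolved there, and cropped to $\Omega$. The latter is the usual FFT implementation, and it covers both causal and non-causal filters.

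We write $(S_zw)(x)=w(x-z)$ for shifts and $t*w=\sum_z t(z)S_zw$ for convolution. The gain $\|t\|_{\op}$ of a filter is the largest modulus of its frequency response $\hat t$, so that $\|t\|_2\le\|t\|_{\op}$. A \emph{product filter} has the form $t(x)=\prod_{n=1}^N t_n(x_n)$. In particular, every shift is a product filter. For a multi-channel signal, $|w(x)|$ is the Euclidean norm over channels and $\|w\|_p^p=\sum_x|w(x)|^p$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

For a real tensor $H$, $\|H\|_{\spec}$ is the largest inner product of $H$ with a unit rank-one tensor, and $\rank_\eps(H)$ is the least real tensor rank of an $H'$ with $\|H-H'\|_2\le\eps$. The letter $c$ denotes a positive constant that depends only on $N$ and may change between statements. We always take $0<\eps\le1$.

\section{Method}\label{sec:method}

\noindent{\bf Motivation\quad}
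A lower bound should not depend on the details of one block design. We therefore allow any Lipschitz computation across channels, and keep track only of the filters, the number of channels, and the amount of amplification.

\begin{definition}[Network]\label{def:net}
A network $f$ of depth $D\ge1$ and width $C$ maps a scalar image $u$ to a scalar image $f(u)=a_D$ by
\[
h_0=u,\qquad a_l(x)=\mathbf 1_\Omega(x)\,\phi_l(h_l(x)),\qquad
h_l=T_la_{l-1}=\sum_{j=1}^{C}A_{l,j}\,(t_{l,j}*a_{l-1}).
\]
All signals have at most $C$ channels. The $t_{l,j}$ are real scalar filters with $\|t_{l,j}\|_{\op}\le1$, the $A_{l,j}$ are real matrices acting on channels, and the $\phi_l$ are arbitrary Lipschitz maps. It is a \emph{product network} if all the $t_{l,j}$ are product filters. We write $f_x(u)$ for the output at site $x$.
\end{definition}

\begin{definition}[Stability]\label{def:stable}
For $\Lambda\ge2$, the network is \emph{$\Lambda$-stable} if $\|A_{l,j}\|\le\Lambda$ for all $l,j$ and
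\begin{equation}\label{eq:gain}
\prod_{l=0}^{D}\max\{1,\mathrm{Lip}(\phi_l)\}\cdot\prod_{l=1}^{D}\max\{1,\|T_l\|\}\le\Lambda .
\end{equation}
In the zero-padded case we also require bounded hidden activations: $|\phi_l|\le\Lambda$ for $l<D$.
\end{definition}

\noindent{\bf Cascades\quad}
If all the $\phi_l$ were linear, the network would be a sum over paths, each of which convolves one filter from every layer. The next definition collects the features obtained in this way.

\begin{definition}[Cascades and atoms]\label{def:atoms}
A \emph{cascade} is a filter $t=t'_1*\dots*t'_D$ in which each $t'_l$ is either the unit impulse or $\chi\cdot t_{l,j}$, for some $j$ and some character $\chi$ of $\G$. In the circular case only $\chi=1$ is allowed. An \emph{atom} is the real or imaginary part of the image $y\mapsto t(z-y)$, $y\in\Omega$, where $t$ is a cascade and $z\in\G$. We denote the set of atoms by $\A$ and put $\|v\|_\A=\max_{a\in\A}|\langle a,v\rangle|$.
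\end{definition}

Cascades have gain at most one, so atoms have Euclidean norm at most one. In a product network, every atom is the real or imaginary part of a complex rank-one tensor of norm at most one. Splitting each of its $N$ factors into real and imaginary parts gives
\begin{equation}\label{eq:atoms}
\rank(a)\le2^N\quad(a\in\A),\qquad\qquad \|v\|_\A\le2^{N/2}\|v\|_{\spec}.
\end{equation}

\noindent{\bf The features that a network uses\quad}
Let $u$ have independent standard Gaussian pixels. For a unit vector $v\in\R^\Omega$, the \emph{influence} of the feature $\langle v,u\rangle$ on a function $F(u)$ is
\[
\Inf_v(F)=\E\big(F-\E[F\mid u-\langle v,u\rangle v]\big)^2 .
\]
It is the mean squared error incurred by hiding this one feature from $F$. Its square root is a seminorm bounded by the $L^2$ norm. The one-dimensional Gaussian Poincar\'e inequality, and the independence of $\langle v,u\rangle$ and $u-\langle v,u\rangle v$, give
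\begin{equation}\label{eq:inf}
\Inf_v(F)\le\E\langle\nabla F,v\rangle^2,\qquad
\Cov\big(F,g(\langle v,u\rangle)\big)^2\le\Inf_v(F)\,\Var g(\langle v,u\rangle).
\end{equation}
The \emph{effective kernel} at $x$ is $k_x=\E[f_x(u)u]$. It is the best linear predictor of the output. It also equals the mean gradient $\E\nabla f_x$, which is the quantity used to measure effective receptive fields \citep{luo2016}.

\begin{theorem}[Linearization]\label{thm:main}
Let $f$ be a $\Lambda$-stable network of depth $D$ and width $C$, with arbitrary filters and either boundary convention. Let $R=(CD\Lambda/\eps)^{cD}$. There are numbers $\eps_x\ge0$ with $\frac1L\sum_{x\in\Omega}\eps_x^2\le\eps^2$ such that, at every site $x$:
\begin{enumerate}
\item[(i)] $\Inf_v(f_x)\le\eps_x^2$ for every unit $v$ with $\|v\|_\A\le1/R$.
\item[(ii)] There is a subspace $V_x$, spanned by at most $R$ atoms, such that $\Inf_v(f_x)\le\eps_x^2$ for every unit $v\perp V_x$. In particular, $\dist(k_x,V_x)\le\eps_x$.
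\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:main}. It follows a perturbation $v$ through the Jacobian, and shows that its $\ell^4$ norm stays small, so that it cannot be focused on one site. The mean of the perturbation is controlled by symmetry: in the circular case the mean Jacobian is a convolution, so the next filter can be moved through it and applied directly to $v$. The fluctuation is controlled by Eq.~\ref{eq:pisier}, in terms of the $\ell^4$ norms at earlier layers.

Zero padding breaks the symmetry, and is known to reveal position to a network \citep{islam2020}. We show that at bounded gain it reveals only slowly varying information. This is the source of the characters in Definition~\ref{def:atoms}.

\section{Model Extension}\label{sec:ext}

\paragraph{Gated and multi-directional blocks}
Definition~\ref{def:net} contains the usual components of a Hyena block. Depthwise convolutions correspond to rank-one matrices $A_{l,j}$, skip connections to the unit impulse, and a short filter to a sum of $3^N$ shifts. Projections, channel FFNs of any size and regularized layer normalization are pointwise Lipschitz maps. We model a gate as the product of two clipped inputs, which is Lipschitz and agrees with the ordinary gate below the clipping level. Reflections and right-angle rotations carry product filters to product filters, so the 2-directional and 4-directional layers of \citet{zimerman2023} are also covered. A block of fixed order accounts for a constant number of layers.

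\paragraph{Hybrids with attention}
The best models of \citet{zimerman2023} combine Hyena with attention. In the circular case, define a \emph{bounded attention layer} by
\begin{equation}\label{eq:attn}
h_l(x)=\Big(a_{l-1}(x),\ \sum_{s\in\G}p(s)\,\psi_s\big(a_{l-1}(x),a_{l-1}(x-s)\big)\Big),
\end{equation}
where $p$ is a probability distribution, and each $\psi_s$ is $B$-Lipschitz and bounded by $B\ge1$. Softmax attention with bounded queries, keys and values is a pointwise Lipschitz function of such a sum, namely a quotient whose denominator is bounded below. An arbitrary relative position bias is absorbed in $p$, and rotary embeddings are absorbed in $\psi_s$. A \emph{hybrid} is a product network in which some of the $T_l$ are replaced by such layers, each contributing a factor of $2B$ to Eq.~\ref{eq:gain}.

\begin{proposition}\label{prop:attn}
For every $\Lambda$-stable hybrid $f$ of depth $D$ and width $C$, there is a $\Lambda$-stable product network $f'$ of depth $D$ and width at most $3CD^2\Lambda^4/\eps^2$ such that $\frac1L\E\|f(u)-f'(u)\|_2^2\le\eps^2$.
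\end{proposition}

The proof is in Appendix~\ref{app:attn}. By the triangle inequality, Theorems~\ref{thm:sep}(i) and~\ref{thm:rank}(i) below extend to circular hybrids, with a larger constant $c$.

\section{Model Analysis}

\subsection{Complexity}

We first ask how large a product network must be in order to replace one joint channel. Let $N\ge2$ and $r=2^{m+1}$ with $m\ge1$. The \emph{signed identity filter} is
\[
H_\pm(i,\dots,i)=s_i\sqrt{2/r}\quad(0\le i<r/2),\qquad H_\pm=0\ \text{ elsewhere},
\]
where $s_i\in\{\pm1\}$ is the Rudin--Shapiro sequence \citep{rudin1959}, recalled in Appendix~\ref{app:complexity}. It satisfies
\begin{equation}\label{eq:Hpm}
\|H_\pm\|_2=1,\qquad\|H_\pm\|_{\op}\le\sqrt2,\qquad\|H_\pm\|_{\spec}=\sqrt{2/r}.
\end{equation}
The signs keep the gain bounded, so the target is itself stable.

A single channel of Hyena N-D expresses $H_\pm$, by the identity construction of \citet{zimerman2023}. The first hidden layer has the $2Nr$ units $\mathrm{sign}(\frac12\pm(x_n-i))$, and the second has one conjunction for each diagonal point. A linear read-out then assigns the required values, and can also compensate for any positive window. Let $\Omega^\circ=\{r/2,\dots,r-1\}^N$. At these $2^{-N}L$ sites the entire filter lies inside the image, so $(H_\pm*u)(x)$ is a standard Gaussian variable.

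\begin{theorem}[Separation]\label{thm:sep}
The following hold under either boundary convention.
\begin{enumerate}
\item[(i)] Let $f$ be a $\Lambda$-stable product network with $(CD\Lambda/\eps)^{cD}\le r$. For every $g:\R\to\R$ with unit variance under the standard Gaussian,
\[
\frac1{|\Omega^\circ|}\sum_{x\in\Omega^\circ}\E\Big(f_x(u)-g\big((H_\pm*u)(x)\big)\Big)^2\ \ge\ 1-\eps .
\]
\item[(ii)] For every $D$, there is a product network of depth $D$, with $C\le2r^{1/D}$ and $\Lambda=2D/\eps$, that computes $H_\pm*u$ with root-mean-square error at most $\eps$. In the circular case it can be taken linear and exact, with $\Lambda=2$.
\end{enumerate}
\end{theorem}

A constant prediction already achieves error $1$ in (i). Hence, below the threshold, a product network gains almost nothing over ignoring its input. For fixed depth and accuracy, the least possible value of $C\Lambda$ is $r^{\Theta(1/D)}$. Nonlinearity can therefore improve on the linear construction by at most a constant factor in the exponent.

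\medskip
\noindent{\bf Classification\quad}
The same filter gives a separation for image-level labels. Let $v_z(y)=H_\pm(z-y)$, with $z$ uniform in $\Omega^\circ$. The task is to distinguish the noise image $u$ from the image $u+\alpha v_z$, in which the pattern is planted with amplitude $\alpha\ge1$.

\begin{theorem}[Planted pattern]\label{thm:class}
Convolution with $H_\pm$, followed by max pooling and a threshold, solves this task with error probability at most $Le^{-\alpha^2/8}$. In contrast, let $f$ be a $\Lambda$-stable product network whose Jacobians $\nabla\phi_l$ are $\Lambda$-Lipschitz in Frobenius norm. If $(\alpha CD\Lambda/\eps)^{cD}\le r$, then under either boundary convention
\[
\E\,\|f(u+\alpha v_z)-f(u)\|_\infty\le\eps .
\]
\end{theorem}

The joint channel succeeds once $\alpha\ge4\sqrt{\log L}$. For a product network of constant depth and sub-polynomial width and gain, a max-pooled or average-pooled logit moves by $o(1)$ even when $\alpha$ is a small power of $r$. Such a network cannot classify with a constant margin. Both theorems are proved in Appendix~\ref{app:complexity}.

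\subsection{Expressiveness and inductive bias}

We next characterize all the convolutions that product networks can express, and then examine the role of our assumptions. The proofs are in Appendix~\ref{app:express}.

\medskip
\noindent{\bf Assumptions\quad}
In this section the boundary is circular unless stated otherwise. The error of a network $f$ with respect to a filter $H$ is defined by $\err(f,H)^2=\frac1L\sum_{x\in\Omega}\E(f_x(u)-(H*u)(x))^2$.

\medskip
\noindent{\bf Tensor rank as a criterion for networks\quad}
The next theorem shows that the criterion used for single filters is also the right one for networks, once it is made robust to small errors.

\begin{theorem}[Rank characterization]\label{thm:rank}
Let $H$ be a filter.
\begin{enumerate}
\item[(i)] If a $\Lambda$-stable product network of depth $D$ and width $C$ has $\err(f,H)\le\delta$, then
\[
\rank_{\delta+\eps}(H)\le(CD\Lambda/\eps)^{cD}.
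\]
With zero padding, the same holds for $H$ supported on $\{0,\dots,\lfloor r/2\rfloor\}^N$, with $2^{N/2}(\delta+\eps)$ in place of $\delta+\eps$.
\item[(ii)] Conversely, suppose that $\|H\|_{\op}\le B$ and $\rank_\eps(H)\le R$, where $B,R\ge1$. Then a linear product network of depth one, with $C,\Lambda\le(2BR/\eps)^{c}$, has $\err(f,H)\le\sqrt{2N}\,\eps$.
\end{enumerate}
\end{theorem}

Thus, for filters of bounded gain and any fixed depth, three properties are equivalent, each required at every fixed accuracy: approximation by nonlinear product networks with $C\Lambda=r^{o(1)}$, approximation by a single linear product layer with $C\Lambda=r^{o(1)}$, and approximate rank $r^{o(1)}$.

\medskip
\noindent{\bf Escaping the bias towards low rank\quad}
A product network can overcome this bias if it knows where each site is. It can be told the position, or it can recover the position by strongly amplifying its input.

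\begin{theorem}[Both assumptions are needed]\label{thm:escape}
Let $r\ge4$ be even, and let $H$ be any filter with $\|H\|_{\op}\le1$.
\begin{enumerate}
\item[(i)] If the maps $\phi_l$ may multiply by position-dependent gates, then a product network with $D=2$, $C=2^N$ and $\Lambda=2$ computes $H*u$ exactly. The gates use four real numbers per site.
\item[(ii)] Without position-dependent maps, a product network with $D=3$, $C\le c$ and $\Lambda\le(r/\eps)^c$ has $\err(f,H)\le\eps$.
\end{enumerate}
\end{theorem}

Part (i) is the chirp factorization of \citet{bluestein1970}, read as a gated layer with a learned absolute positional embedding. Table~\ref{tab:compare} compares the resulting costs.

\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
Network & Depth & Cost & Source\\
\midrule
Joint filter & $1$ & $C=1,\ \Lambda=2$ & Eq.~\ref{eq:Hpm}\\
\midrule
Product, linear & $D$ & $C\le2r^{1/D},\ \Lambda=2$ & Thm.~\ref{thm:sep}(ii)\\
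Product, any Lipschitz maps & $D$ & $C\Lambda\ge r^{\Omega(1/D)}$ & Thm.~\ref{thm:sep}(i)\\
Product with bounded attention & $D$ & $C\Lambda\ge r^{\Omega(1/D)}$ & Prop.~\ref{prop:attn}\\
\midrule
Product with absolute position & $2$ & $C,\Lambda=O(1)$ & Thm.~\ref{thm:escape}(i)\\
Product with large gain & $3$ & $C=O(1),\ \Lambda=r^{O(1)}$ & Thm.~\ref{thm:escape}(ii)\\
\bottomrule
\end{tabular}
\caption{The cost of approximating circular convolution with $H_\pm$, for fixed $N$, $D$ and accuracy, as $r$ grows.}\label{tab:compare}
\end{table}

\section{Limitations}

Our results concern expressiveness, and we report no experiments. They are asymptotic: we have not determined the best constant $c$, and the bounds give no information at the small patch grids of standard benchmarks. The gain $\Lambda$ is a product of per-layer bounds. If every layer contributes a constant factor larger than one, the separation applies up to depth of order $\sqrt{\log r}$. The input is white noise, which suffices for a separation but does not model natural images. Input-dependent filters and strided layers are not covered, and attention is covered only in the bounded, circular form of Sec.~\ref{sec:ext}.

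\section{Discussion and Future Work}

We have shown that a stable convolutional network responds only to linear features that correlate with cascades of its own filters. This justifies the practice of comparing global convolution layers through their filters, and it turns the rank argument for joint filters into a statement about deep networks. It also identifies when that argument fails. Since position-dependent gating removes the gap, the theory suggests that joint filters matter most in backbones without absolute positional embeddings. This prediction can be tested at high resolution.

Two theoretical questions remain open. The first is the exact exponent in Theorem~\ref{thm:sep}, and whether it equals the exponent for linear networks. The second is an extension to inputs with the power-law spectra of natural images, whose strong low frequencies may act as a positional signal. Finally, Theorem~\ref{thm:main} makes no assumption about the filters, so it can be used to study other parametrizations, including one-dimensional ones.

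\appendix

\section{Linearization}\label{app:main}

When analyzing a network, we let $u$ be standard Gaussian on all of $\G$. This changes nothing, because the first crop discards the values outside $\Omega$. Vectors in $\R^\Omega$ are extended by zero. We set $T_{D+1}=I$ and $h_{D+1}=f(u)$. For a random signal $w$ we write
\[
\nn{w}=\big(\E\|w\|_4^4\big)^{1/4}.
\]

\noindent{\bf Normalization\quad}
Call a $\Lambda$-stable network \emph{non-expansive} if $\mathrm{Lip}(\phi_l)\le1$ and $\|T_l\|\le1$ for all $l$. Let $\lambda_l$ and $\mu_l$ be the factors of $\phi_l$ and $T_l$ in Eq.~\ref{eq:gain}, and let $\gamma_l=\lambda_0\mu_1\cdots\lambda_{l-1}\mu_l$, with $\gamma_0=1$. Replace $T_l$ by $T_l/\mu_l$ and $\phi_l(h)$ by $\phi_l(\gamma_lh)/(\gamma_l\lambda_l)$. The result is a non-expansive network $f'$ with the same filters and atoms, and $f=\Lambda'f'$ for some $1\le\Lambda'\le\Lambda$.

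\medskip
We derive the theorem from the following lemma, which is proved afterwards.

\begin{lemma}[Surrogate Jacobians]\label{lem:surrogate}
Consider a non-expansive network with $\|\nabla\phi_l(h)-\nabla\phi_l(h')\|_F\le\beta|h-h'|$ for all $l$, where $\beta\ge\sqrt C$. Let $W_l(u)$ be the Jacobian of $h_l$, let $0<\eta\le1$, and put $\Gamma=(CD\Lambda\beta/\eta)^{cD}$. For $0\le l\le D+1$, there are matrices $\widetilde W_l(u)$ with $\|\widetilde W_l(u)\|\le1$ such that
\begin{align}
\|W_l(u)-\widetilde W_l(u)\|_F&\le\eta\sqrt L&&\text{for every }u,\label{eq:close}\\
\nn{\widetilde W_lv}^2&\le\Gamma\|v\|_\A&&\text{for every unit }v\in\R^\Omega.\label{eq:flat}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $f'$ be the normalized network, and set $\eta=\eps/(3\Lambda)$.

\smallskip
\noindent{\bf Smoothing\quad}
Let $\delta=\eta/((D+1)\sqrt C)$. Replace each pointwise map of $f'$ by $\bar\phi_l(h)=\E\,\phi_l(h+\delta Z)$, with $Z$ standard Gaussian, and call the new network $\bar f$. It is non-expansive. Since $|\bar\phi_l-\phi_l|\le\delta\sqrt C$, we have $\|f'(u)-\bar f(u)\|_2\le\eta\sqrt L$ for all $u$. The derivative of $\nabla\bar\phi_l$ in a unit direction $d$ is $\delta^{-1}\E[\nabla\phi_l(h+\delta Z)\langle Z,d\rangle]$, whose Frobenius norm is at most $\beta:=\sqrt C/\delta$. Hence, Lemma~\ref{lem:surrogate} applies to $\bar f$, with $\Gamma\le(CD\Lambda/\eps)^{c'D}$ for some $c'=c'(N)$. We choose $c$ so that $R\ge\Gamma^2/\eta^6$.

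Let $\rho_x(u)$ be row $x$ of $\widetilde W_{D+1}(u)$, restricted to $\Omega$. Define
\[
\Sigma_x=\E\,\rho_x\rho_x^{\top},\qquad
\eps_x=\Lambda\Big(\big(\E(f'_x-\bar f_x)^2\big)^{1/2}+\big(\E\|\nabla\bar f_x-\rho_x\|_2^2\big)^{1/2}+\eta\Big).
\]
Each of the three terms has root mean square at most $\eta$ over $x\in\Omega$, the second by Eq.~\ref{eq:close}. Thus $\frac1L\sum_x\eps_x^2\le\eps^2$. By the seminorm property and the first inequality in Eq.~\ref{eq:inf}, every unit $v$ satisfies
\begin{equation}\label{eq:suffices}
v^\top\Sigma_xv\le\eta^2\quad\Longrightarrow\quad\Inf_v(f_x)\le\eps_x^2 .
\end{equation}
Moreover, $\tr\Sigma_x\le1$ since $\|\rho_x\|_2\le1$, and Eq.~\ref{eq:flat} gives
\begin{equation}\label{eq:quad}
v^\top\Sigma_xv=\E\,(\widetilde W_{D+1}v)(x)^2\le\nn{\widetilde W_{D+1}v}^2\le\Gamma\|v\|_\A .
\end{equation}
As $\Gamma/R\le\eta^2$, this proves (i).

\smallskip
\noindent{\bf Selecting the atoms\quad}
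We use an energy increment in the style of \citet{frieze1999}. Start with $V=\{0\}$, and let $P$ denote the orthogonal projection onto $V^\perp$. As long as some atom $a$ has $(Pa)^\top\Sigma_x(Pa)>1/R$, add it to the span $V$. Since $\|Pa\|_2\le1$, each step increases $\tr((I-P)\Sigma_x)$ by more than $1/R$. The process therefore stops after at most $R$ steps, with a subspace $V_x$.

Let $s$ be the largest eigenvalue of $P\Sigma_xP$. If $s>0$, let $v\perp V_x$ be a corresponding unit eigenvector. For every atom $a$, the Cauchy--Schwarz inequality for the form $\Sigma_x$ gives
\[
s\,|\langle a,v\rangle|=|(Pa)^\top\Sigma_xv|\le\sqrt{s/R}.
\]
By Eq.~\ref{eq:quad}, $s\le\Gamma/\sqrt{sR}$, so $s^3\le\Gamma^2/R\le\eta^6$. Hence, Eq.~\ref{eq:suffices} applies to every unit vector orthogonal to $V_x$. For any such vector $v$, the second inequality in Eq.~\ref{eq:inf} gives $|\langle k_x,v\rangle|=|\Cov(f_x,\langle v,u\rangle)|\le\eps_x$. This proves (ii).
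\end{proof}

Lemma~\ref{lem:surrogate} rests on an estimate for products of convolutions and random gates. The parameter $\theta$ below will be the position of the image inside $\G$.

\begin{lemma}[Cascade inequality]\label{lem:cascade}
Let $T_1,\dots,T_{D+1}$ be the linear layers of a non-expansive network. For $\theta\in\G$ and $0\le l\le D$, let $G_l(\theta,u)$ be a real block-diagonal matrix, with one block of size at most $C\times C$ per site. Define $J_0=I$ and $J_l=T_lG_{l-1}J_{l-1}$. Let $X$ be a set of characters of $\G$, and assume that for all $l$:
\begin{enumerate}
\item[(a)] $\|G_l(\theta,u)\|\le1$;
\item[(b)] $\|G_l(\theta,u)-G_l(\theta,u')\|_F\le\beta\|u-u'\|_2$;
\item[(c)] $G_l(\theta+z,S_zu)=S_zG_l(\theta,u)S_z^{-1}$ for every $z\in\G$;
\item[(d)] for every $u$, the entries of $G_lJ_l$, as functions of $\theta$, lie in the span of $X$.
\end{enumerate}
Let $m_l(v)$ be the maximum of $\|t*v\|_4$ over the cascades $t$ that use only layers $1,\dots,l$ and characters in $X$. Then, for every $\theta$, every $v\in\mathbb C^\G$ and $0\le l\le D+1$,
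\[
\nn{J_l(\theta,u)v}\le K^l\,m_l(v),\qquad K=1+C\Lambda|X|+3\beta\sqrt C .
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:surrogate}]
Let $h_l^\theta$ denote the signals of the network when it crops to $\Omega+\theta$ instead of $\Omega$. Let $G_l(\theta,u)$ have the blocks $\mathbf 1_{\Omega+\theta}(x)\nabla\phi_l(h_l^\theta(x))$. Conditions (a) and (c) are immediate, and (b) holds because $h^\theta_l$ is $1$-Lipschitz in $u$. By the chain rule, $J_l(0,u)=W_l(u)$.

For a unit $v\in\R^\Omega$ and any cascade $t$, we have
\begin{equation}\label{eq:l4}
\|t*v\|_4^2\le\|t*v\|_\infty\|t*v\|_2\le\sqrt2\,\|v\|_\A .
\end{equation}

\noindent{\bf Circular case\quad}
The gates do not depend on $\theta$, so (d) holds with $X=\{1\}$. Take $\widetilde W_l=W_l$, and combine Lemma~\ref{lem:cascade} with Eq.~\ref{eq:l4}.

\smallskip
\noindent{\bf Zero-padded case\quad}
We first show that the gates vary slowly with $\theta$. Represent $\tau\in\G$ by coordinates in $(-r,r]$. The symmetric difference of $\Omega$ and $\Omega+\tau$ has size
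\[
b_\tau\le\frac{2L}{r}\sum_{n=1}^N|\tau_n|.
\]
On this set, one of the two networks has zero activations, and the other has activations bounded by $\Lambda$. Therefore, for $l<D$,
\[
\|h_{l+1}^\tau-h_{l+1}^0\|_2\le\|h_l^\tau-h_l^0\|_2+\Lambda\sqrt{b_\tau}.
\]
Since $h_0^\tau=h_0^0$, it follows that for $l\le D$,
\begin{equation}\label{eq:slow}
\|G_l(\tau,u)-G_l(0,u)\|_F\le\beta D\Lambda\sqrt{b_\tau}+\sqrt{Cb_\tau}\le2\beta D\Lambda\sqrt{b_\tau}.
\end{equation}

Next, we average the gates over nearby positions. Let $M=\lceil(4\sqrt{2N}\beta D^2\Lambda/\eta)^4\rceil$ and $q=2r$. If $M>q$, set $\tau=0$. Otherwise, draw the coordinates of $\tau$ independently from the Fej\'er distribution
\[
p(s)=\frac1{qM}\Big|\sum_{j=0}^{M-1}e^{2\pi ijs/q}\Big|^2,\qquad -r<s\le r .
\]
For $s\ne0$ we have $p(s)\le q/(4Ms^2)$. Hence $\E\tau_n^2\le r^2/M$, and $\E b_\tau\le2NL/\sqrt M$.

Define $\widetilde G_l(\theta,u)=\E_\tau G_l(\theta+\tau,u)$. Averaging preserves (a), (b) and (c). As a function of $\theta$, $\widetilde G_l$ has only frequencies in $[-M,M]^N$ modulo $q$. This follows from the form of $p$ when $M\le q$, and is trivial when $M>q$. A product of at most $D+1$ gates therefore has frequencies in $[-(D+1)M,(D+1)M]^N$, so (d) holds with $|X|\le(5DM)^N$.

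Let $\widetilde W_l(u)$ be the matrix $J_l(0,u)$ built from the averaged gates. All its factors are contractions, so we may exchange the gates one at a time. By Eq.~\ref{eq:slow},
\[
\|W_l-\widetilde W_l\|_F\le(D+1)\cdot2\beta D\Lambda\sqrt{2NL}\,M^{-1/4}\le\eta\sqrt L .
\]
Finally, $K$ is at most a power of $CD\Lambda\beta/\eta$ whose exponent depends only on $N$. Lemma~\ref{lem:cascade} and Eq.~\ref{eq:l4} now give Eq.~\ref{eq:flat}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cascade}]
We use induction on $l$, for all $\theta$ and $v$ simultaneously. The case $l=0$ is trivial, since $m_0(v)=\|v\|_4$. Note that $m_l(v)$ is non-decreasing in $l$. Fix $l\ge1$, $\theta$ and $v$, and write $w_k=J_k(\theta,u)v$.

\smallskip
\noindent{\bf The mean\quad}
Let $Q(\theta)=\E_u[G_{l-1}J_{l-1}]$. By (d),
\[
Q(\theta)=\sum_{\chi\in X}\chi(\theta)Q_\chi,\qquad Q_\chi=\frac1{|\G|}\sum_{\theta'\in\G}\overline{\chi(\theta')}\,Q(\theta').
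\]
The blocks of $G_{l-1}$ are contractions. Hence, the triangle inequality, Jensen's inequality and the induction hypothesis give
\begin{equation}\label{eq:Qchi}
\|Q_\chi v'\|_4\le K^{l-1}m_{l-1}(v')\qquad\text{for every }v'\in\mathbb C^\G.
\end{equation}
The law of $u$ is shift-invariant, and each $T_k$ commutes with shifts. Thus, (c) implies $Q(\theta+z)=S_zQ(\theta)S_z^{-1}$. Comparing Fourier coefficients, we obtain $S_zQ_\chi=\chi(z)Q_\chi S_z$. Consequently, for every scalar filter $t$,
\[
t*(Q_\chi v)=\sum_zt(z)S_zQ_\chi v=Q_\chi\big((\chi t)*v\big).
\]
This moves the filters of layer $l$ to the input:
\[
\E w_l=T_lQ(\theta)v=\sum_{j=1}^C\sum_{\chi\in X}\chi(\theta)\,A_{l,j}\,Q_\chi\big((\chi t_{l,j})*v\big).
\]
By the definition of cascades, $m_{l-1}((\chi t_{l,j})*v)\le m_l(v)$. Eq.~\ref{eq:Qchi} therefore yields
\begin{equation}\label{eq:mean}
\|\E w_l\|_4\le C\Lambda|X|\,K^{l-1}m_l(v).
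\end{equation}

\noindent{\bf The fluctuation\quad}
The gates are Lipschitz in $u$, and hence differentiable almost everywhere. At such a point, for a real direction $d$,
\[
\partial_dw_l=\sum_{k=0}^{l-1}B_k\,(\partial_dG_k)\,w_k,\qquad B_k=T_lG_{l-1}\cdots G_{k+1}T_{k+1},
\]
where $B_{l-1}=T_l$. Let $B_k(x,y)$ be the block of $B_k$ for the sites $x,y$, and put $\pi_k(x,y)=\|B_k(x,y)\|_F^2$. Since $\|B_k\|\le1$, every row sum and every column sum of $\pi_k$ is at most $C$. By Schur's test, $\|\pi_k\|\le C$.

Let $Y_{k,x}$ be the linear map $d\mapsto(B_k(\partial_dG_k)w_k)(x)$. Consider one output channel, and let $b(y)$ be the corresponding row of $B_k(x,y)$. For a real signal $w$, the Cauchy--Schwarz inequality and (b) give
\[
\Big|\sum_yb(y)\,(\partial_dG_k)(y)\,w(y)\Big|\le\beta\|d\|_2\Big(\sum_y|b(y)|^2|w(y)|^2\Big)^{1/2}.
\]
Apply this to the real and imaginary parts of $w_k$, and sum the squares over the output channels. We obtain
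\[
\|Y_{k,x}\|_F^2\le\beta^2\sum_y\pi_k(x,y)|w_k(y)|^2,
\qquad\text{and hence}\qquad
\sum_x\|Y_{k,x}\|_F^4\le\beta^4C^2\|w_k\|_4^4 .
\]
The Jacobian of $w_l(x)$ is $\sum_kY_{k,x}$. Apply Eq.~\ref{eq:pisier} to $w_l(x)$, sum over $x$, and use Minkowski's inequality:
\begin{equation}\label{eq:fluct}
\nn{w_l-\E w_l}\le3\beta\sqrt C\sum_{k=0}^{l-1}\nn{w_k}\le3\beta\sqrt C\,m_l(v)\sum_{k=0}^{l-1}K^k .
\end{equation}
Adding Eqs.~\ref{eq:mean} and~\ref{eq:fluct} gives $\nn{w_l}\le m_l(v)(K-1)\sum_{k<l}K^k\le K^lm_l(v)$.
\end{proof}

\section{Complexity}\label{app:complexity}

\noindent{\bf The signs\quad}
Let $S=S_{(1,\dots,1)}$ be the diagonal shift, and define operators on two-channel signals by
\[
U_j=\frac1{\sqrt2}\begin{pmatrix}I&S^{2^j}\\ I&-S^{2^j}\end{pmatrix},\qquad0\le j<m .
\]
By induction, each channel of $U_{j-1}\cdots U_0(u,u)$ has the form $2^{-j/2}\sum_{i<2^j}\pm S^iu$. The Rudin--Shapiro signs $s_i$ are those of the first channel for $j=m$, so this channel equals $H_\pm*u$. Each $U_j$ is orthogonal, which gives $\|H_\pm\|_{\op}\le\sqrt2$. For unit vectors $b_1,\dots,b_N$ with $N\ge2$, we have $\sum_i|b_1(i)\cdots b_N(i)|\le1$. This gives the spectral norm in Eq.~\ref{eq:Hpm}.

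For $x\in\Omega^\circ$, the vector $v_x(y)=H_\pm(x-y)$ is a unit vector supported in $\Omega$. By Eq.~\ref{eq:atoms}, for every product network,
\begin{equation}\label{eq:small}
\|v_x\|_\A\le2^{(N+1)/2}r^{-1/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
(i) Apply Theorem~\ref{thm:main} with accuracy $2^{-N/2-1}\eps$. If the constant $c$ in the hypothesis is large enough, Eq.~\ref{eq:small} gives $\|v_x\|_\A\le1/R$. Thus $\Inf_{v_x}(f_x)\le\eps_x^2$ for every $x\in\Omega^\circ$. Since $(H_\pm*u)(x)=\langle v_x,u\rangle$, Eq.~\ref{eq:inf} yields
\[
\E\big(f_x-g(\langle v_x,u\rangle)\big)^2\ge1-2\Cov\big(f_x,g(\langle v_x,u\rangle)\big)\ge1-2\eps_x .
\]
As $|\Omega^\circ|=2^{-N}L$, the average of $\eps_x$ over $\Omega^\circ$ is at most $\eps/2$.

(ii) Split $U_0,\dots,U_{m-1}$ into $D$ consecutive groups, possibly empty, of at most $\lceil m/D\rceil$ factors. Let $T_l$ be the product of group $l$. It is orthogonal, and it is a sum of at most $2^{\lceil m/D\rceil}\le2r^{1/D}$ shifts with $2\times2$ coefficients of norm at most one. Let $\phi_0(u)=(u,u)$, let $\phi_D$ select the first channel, and let the other $\phi_l$ be the identity. This settles the circular case.

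With zero padding, all shifts are causal and shorter than $r$, so the intermediate crops do not change the values in $\Omega$. It remains to bound the activations. Each of them is a centered Gaussian vector $a$ with $\E|a|^2\le2$, and hence $\E|a|^4\le12$. Projecting it onto the ball of radius $\Lambda$ moves it by $\max\{0,|a|-\Lambda\}\le|a|^2/(4\Lambda)$, which has root mean square below $1/\Lambda$. All subsequent maps are contractions. Inserting this projection after $\phi_0,\dots,\phi_{D-1}$ therefore introduces a total error of at most $D/\Lambda\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Use the threshold $\alpha/2$. On the noise image, each of the $L$ filter responses is a centered Gaussian variable with variance at most one. On the planted image, the response at $z$ is $\alpha$ plus a standard Gaussian variable. The first claim follows from the Gaussian tail bound and a union bound.

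For the second claim, pass to the normalized network $f'$. The Jacobians of its pointwise maps are $\Lambda^2$-Lipschitz, so Lemma~\ref{lem:surrogate} applies with $\beta=\Lambda^2\sqrt C$ and a value of $\eta$ chosen below. Put
\[
w_l=W_l(u)v_z,\qquad \Delta_l=h_l(u+\alpha v_z)-h_l(u)-\alpha w_l .
\]
We have $\Delta_0=0$. The Lipschitz bound and Taylor's formula, applied at each site, give
\[
\|\Delta_{l+1}\|_2\le\|\Delta_l\|_2+\tfrac12\beta\alpha^2\|w_l\|_4^2 .
\]
Consequently,
\begin{equation}\label{eq:taylor}
\|f'(u+\alpha v_z)-f'(u)\|_\infty\le\alpha\|w_{D+1}\|_4+\beta\alpha^2\sum_{l=0}^D\|w_l\|_4^2 .
\end{equation}
Summing over all translates in $\G$ gives $\sum_zv_zv_z^\top\preceq\|H_\pm\|_{\op}^2I\preceq2I$. For $z$ uniform in $\Omega^\circ$, it follows that $\E_zv_zv_z^\top\preceq2^{N+1}I/L$. Eq.~\ref{eq:close} then gives $\E\|(W_l-\widetilde W_l)v_z\|_2^2\le2^{N+1}\eta^2$. Together with Eqs.~\ref{eq:flat} and~\ref{eq:small}, and since $\|\cdot\|_4\le\|\cdot\|_2$, this yields
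\[
\E\|w_l\|_4^2\le\nu:=2^{N+2}\eta^2+2^{(N+3)/2}\,\Gamma r^{-1/2}.
\]
By Eq.~\ref{eq:taylor}, the expected change in $f$ is at most $\Lambda(\alpha\sqrt\nu+2D\beta\alpha^2\nu)$. This is at most $\eps$ whenever $\nu\le\nu_0:=(\eps/(4D\Lambda\beta\alpha))^2$.

Choose $\eta$ so that the first term of $\nu$ equals $\nu_0/2$. Then $\Gamma\le(\alpha CD\Lambda/\eps)^{c'D}$ for some $c'=c'(N)$. If the constant $c$ in the hypothesis is large enough, the second term is also at most $\nu_0/2$.
\end{proof}

\section{Expressiveness}\label{app:express}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
(i) Let $v_x(y)=H(x-y)$ for $y\in\Omega$. Since $k_x-v_x=\E[(f_x-\langle v_x,u\rangle)u]$, Bessel's inequality gives
\[
\|k_x-v_x\|_2^2\le\E(f_x-\langle v_x,u\rangle)^2 .
\]
By Theorem~\ref{thm:main}(ii), the root mean square of $\dist(v_x,V_x)$ over $\Omega$ is at most $\delta+\eps$. By Eq.~\ref{eq:atoms}, every element of $V_x$ has rank at most $2^NR$.

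In the circular case, every $v_x$ is a reflected translate of $H$, and we choose the best site. With zero padding, the same is true at the sites whose coordinates are all at least $\lfloor r/2\rfloor$. There are at least $2^{-N}L$ such sites, so one of them has $\dist(v_x,V_x)\le2^{N/2}(\delta+\eps)$.

(ii) We may assume that $R$ is an integer. We truncate the higher-order singular value decomposition \citep{delathauwer2000}, taking care to control the gains. Unfold $H$ into a matrix along axis $n$, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. The rank assumption implies $\sum_{i>R}\sigma_i^2\le\eps^2$. Keep the left singular vectors with $i\le R$ and $\sigma_i\ge\eps/\sqrt R$. The discarded energy is at most $2\eps^2$.

Let $H'$ be the projection of $H$ onto the tensor product of the $N$ retained subspaces. The $N$ projections commute, so $\|H-H'\|_2^2\le2N\eps^2$. Moreover, $H'$ is a combination of at most $R^N$ outer products of retained vectors, with coefficients bounded by $\|H\|_2\le B$.

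A retained vector has the form $b(x_n)=\sigma_i^{-1}\sum_{x'}H(x_n,x')b'(x')$, where $x'$ ranges over the other axes and $\|b'\|_2=1$. Fix a frequency along axis $n$, and take the Fourier transform of $H$ along that axis only. By Parseval's identity in the other axes, the resulting function of $x'$ has Euclidean norm at most $B$. Hence $\|b\|_{\op}\le B\sqrt R/\eps$. Convolution with $H'$ is therefore a product layer with at most $R^N$ terms, each of gain at most $B(B\sqrt R/\eps)^N$. Its error equals $\|H-H'\|_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:escape}]
We store a complex signal in two real channels.

(i) Let $\kappa(x)=\exp(\pi i\sum_nx_n^2/r)$, which is well defined on $\Z_r^N$ because $r$ is even. Let $T$ be convolution with $\kappa/\sqrt L$, and let $\mathcal F$ be the unitary discrete Fourier transform. The identity $\kappa(x-y)=\kappa(x)\kappa(y)e^{-2\pi i\langle x,y\rangle/r}$ shows that $Tw=\kappa\cdot\mathcal F(\kappa\cdot w)$. Thus $T$ is unitary, and
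\begin{equation}\label{eq:bluestein}
H*u=\mathcal F^{-1}(\hat H\cdot\mathcal Fu)=\kappa\cdot T^{*}\big(\hat H\cdot T(\bar\kappa\cdot u)\big).
\end{equation}
The filters of $T$ and $T^*$ are outer products of $N$ complex filters of gain one. Splitting these into real and imaginary parts writes each operator as a sum of $2^N$ real product filters of gain at most one, multiplied by powers of $i$. The gates $\bar\kappa(x)$, $\hat H(x)$ and $\kappa(x)$ have modulus at most one, and are specified by four real numbers.

(ii) The network first recovers the position, up to a global translation. Its first layer passes $u$ on unchanged, and convolves it with $L^{-1/2}e^{2\pi ix_n/r}$ for each axis $n$. The real and imaginary parts of these filters are product filters of gain at most $\sqrt L$. The outputs are
\[
\omega_n(x)=\zeta_n\,e^{2\pi ix_n/r},
\]
where $\zeta_n$ is a rotation-invariant complex Gaussian variable with $\E|\zeta_n|^2=1$. Define $p(x)\in\Z_r^N$ by $p_n(x)=\lfloor\frac r{2\pi}\arg\omega_n(x)\rfloor$. Then $p(x)=x+p(0)$.

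The next two layers carry $\omega$ along and evaluate Eq.~\ref{eq:bluestein}, with the gates at site $x$ read at position $p(x)$. This conjugates the computation by a translation, so the result is still $H*u$.

It remains to make the pointwise maps Lipschitz. Let $B\ge2$ and $\gamma=B^{-4}$. Let $\mathcal D$ be the set of complex numbers $\omega$ such that $|\omega|\ge\gamma$ and $\frac r{2\pi}\arg\omega$ is at distance at least $\gamma$ from the integers. Let $\mathcal E$ be the event that $\|u\|_2\le B$ and all the $\zeta_n$ lie in $\mathcal D$. Since $\E\|u\|_2^4\le3L^2$ and $\Pr[\zeta_n\notin\mathcal D]\le3\gamma$,
\[
\Pr[\mathcal E^c]\le3(L^2+N)/B^4 .
\]
On $\mathcal E$, every $\omega_n(x)$ lies in $\mathcal D$, and every signal in Eq.~\ref{eq:bluestein} has modulus at most $B$. Points of $\mathcal D$ that encode different positions are at least $\gamma^2/r$ apart. On this domain, each gating map is therefore $(1+2Br/\gamma^2)$-Lipschitz as a function of the signal and $\omega$. Extend it to all inputs by Kirszbraun's theorem, and clip the final output to $[-B,B]$.

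The resulting network is exact on $\mathcal E$. Since $\E(H*u)(x)^4\le3$,
\[
\err(f,H)^2\le2B^2\Pr[\mathcal E^c]+2\sqrt{3\Pr[\mathcal E^c]}\le c\,L^2/B^2 .
\]
Taking $B$ to be a sufficiently large multiple of $L/\eps$ gives error at most $\eps$. All the gains are polynomial in $r/\eps$, and the width depends only on $N$.
\end{proof}

\section{Hybrids with Attention}\label{app:attn}

\begin{proof}[Proof of Proposition~\ref{prop:attn}]
We use Maurey's sampling argument. In each attention layer, draw offsets $s_1,\dots,s_k$ independently from $p$, and replace the sum in Eq.~\ref{eq:attn} by the average over these offsets. The sampled layer is the composition of
\[
a\mapsto\big(a,\ k^{-1/2}S_{s_1}a,\ \dots,\ k^{-1/2}S_{s_k}a\big),
\]
which is a product layer of norm $\sqrt2$, with the pointwise map
\[
(a,b_1,\dots,b_k)\mapsto\Big(a,\ \frac1k\sum_{i=1}^k\psi_{s_i}(a,\sqrt k\,b_i)\Big).
\]
By the Cauchy--Schwarz inequality, the second component of this map is $B$-Lipschitz, so the map is $\sqrt2B$-Lipschitz. Merging it into $\phi_l$ gives a $\Lambda$-stable product network $f'$ of depth $D$ and width at most $(k+1)C$.

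Fix $u$, and feed a sampled layer with the signal that the original layer receives in $f$. The expected squared sampling error at each site is at most $B^2/k\le\Lambda^2/k$. The remaining layers of $f'$ amplify this error by a factor of at most $\Lambda$. Replacing the layers one at a time, from the last to the first, we obtain
\[
\Big(\frac1L\,\E\|f(u)-f'(u)\|_2^2\Big)^{1/2}\le\frac{D\Lambda^2}{\sqrt k},
\]
where the expectation is over both $u$ and the offsets. Take $k=\lceil D^2\Lambda^4/\eps^2\rceil$, and fix offsets whose squared error is at most the average.
\end{proof}

\end{document}
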